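\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\B}{\mathcal{B}}
\newcommand{\sign}{\operatorname{sign}}

\title{\Large Selection by Cure under Bounded Individual Benefit:\\
Sharp Bounds on the Susceptible Tau Process\\ and an Exponential Sample-Size Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The susceptible tau process $\tau_a(t)$ of Tai, Wang and Wells compares failure times among the uncured patients in two arms of a trial. It can be negative when the cure rate improves, which suggests that the therapy harms those it does not cure. We determine how far this reading can be taken. Suppose that the marginal survival curves are continuous and that every patient's hazard ratio stays between a constant $\theta\in(0,1)$ and one, with no restriction on heterogeneity. Nobody is then harmed, and we prove that
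\[
-\frac{1-\sqrt\theta}{1+\sqrt\theta}\le\tau_a(t)\le\frac{1-\theta}{1+\theta},
\]
where both constants are best possible. In this model a reversal can occur precisely when the control and treatment cure rates satisfy $\eta_0<\eta_1<\eta_0^\theta$. For such cure rates we find the exact range of $\tau_a(\infty)$, whose lower endpoint solves an isoperimetric problem. We then prove a lower bound that applies to every method. Fix such cure rates, and let the susceptible patients follow proportional hazards with an adverse ratio $1+\epsilon$. As $\epsilon\to0$, order $\epsilon^{-2}$ uncensored patients suffice to detect $\tau_a(\infty)<0$. The number needed to rule out the no-harm model has order $\epsilon^{-2}(r/\theta)^{1/\epsilon}$, where $r=(1-\eta_1)/(1-\eta_0)>\theta$. For uncensored data under simple randomization we obtain the exact limiting power envelope and a test that attains it. The bounds are evaluated at cure rates reported for the CheckMate 067 trial.
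\end{abstract}

\noindent\textbf{Keywords:} Cure mixture model, Delayed separation, Estimand, Isoperimetric problem, Kendall's tau, Power envelope, Selection bias, Sensitivity analysis

\section{Introduction}

Trials of cancer immunotherapy often produce survival curves that overlap at first, separate later and end on different plateaus. The mixture cure model splits such a result into a change in the cure rate and a change in survival among the susceptible, or uncured, patients. The second component matters to anyone deciding whether to accept the therapy. If it points against the treatment, it suggests that a better chance of cure is paid for by earlier death among those who are not cured.

Tai, Wang and Wells \cite{TWW} measure this component by the susceptible tau process $\tau_a(t)$, a cure-model version of the tau process in \cite{TWW23}. They give a nonparametric estimator and its limiting distribution. They also observe that $\tau_a(t)$ can be negative when the overall comparison is favorable, note that this may reflect patients who respond poorly and fail sooner, and report such a reversal in CheckMate 067 \cite{Hodi}. A milestone version of the process has since been applied to several trials \cite{TWWW}. Other summaries of the susceptible subgroups include the Cox-TEL hazard ratio \cite{Hsu} and the difference in mean survival \cite{DM}.

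It is well understood that all of these compare different sets of patients, because treatment affects who is susceptible. Wang, Deng and Zhou \cite{WDZ} and Torrini et al.\ \cite{Torrini} therefore study the always-uncured principal stratum, which they identify through further assumptions. Linero, Rubio and Basak \cite{LRB} express a latency contrast in terms of a principal-stratum effect and a selection term. They suggest a sensitivity analysis for that term without carrying it out. Trimming bounds \cite{ZR,Lee} cover arbitrary selection under monotonicity, and make no use of the strength of the treatment effect. To our knowledge, earlier work does not determine how large a reversal a harmless treatment of given strength can create, or how many patients are needed to exclude this explanation. We answer both questions. The approach follows the tradition of Cornfield et al.\ \cite{Cornfield,DV}: one parameter limits the strength of a mechanism, and everything else is left free.

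Section~\ref{sec:range} introduces a model in which each patient's hazard ratio lies in $[\theta,1]$. Theorem~\ref{thm:universal} gives the best constant bounds on $\tau_a(t)$ in this model. Theorem~\ref{thm:range} gives the exact range of $\tau_a(\infty)$ when the cure rates are also known, together with populations that attain its endpoints.

Section~\ref{sec:any} asks whether another estimand or a better test could avoid the difficulty. Proposition~\ref{prop:any} shows that any two susceptible distributions whose density ratio varies by less than a factor $1/\theta$ arise in the model. Theorem~\ref{thm:power} shows that, for cure rates permitting a reversal, excluding the model under a small adverse susceptible hazard ratio $1+\epsilon$ takes a sample size exponential in $1/\epsilon$. Section~\ref{sec:data} evaluates the results for CheckMate 067. All proofs are in the Supplementary Material that follows the main text.

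\section{Range of the Susceptible Tau Process}\label{sec:range}

\subsection{The Susceptible Tau Process: A Review}

Let $T_0$ and $T_1$ be independent failure times in $(0,\infty]$ for the control and treatment groups, with continuous survival functions $S_\ell=1-F_\ell$. Denote the cure rates by $\eta_\ell=\lim_{t\to\infty}S_\ell(t)<1$, and put
\[
p_\ell=1-\eta_\ell,\qquad r=p_1/p_0 .
\]
The susceptible survival functions are $S_{a,\ell}=1-F_{a,\ell}=(S_\ell-\eta_\ell)/p_\ell$. For $0\le t\le\infty$, the estimand of \cite{TWW} is
\[
\tau_a(t)=\int_0^tS_{a,1}\,dF_{a,0}-\int_0^tS_{a,0}\,dF_{a,1}.
\]
Equivalently,
\begin{equation}\label{eq:pair}
p_0p_1\tau_a(t)=E\bigl[\sign(T_1-T_0)\,I(T_0\wedge T_1\le t,\ T_0\vee T_1<\infty)\bigr].
\end{equation}
Positive values favor treatment. If $S_{a,1}=S_{a,0}^{\,\theta}$, then $\tau_a(\infty)$ equals
\[
\kappa=\frac{1-\theta}{1+\theta}.
\]

\subsection{A Model of Bounded Individual Benefit}

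Let $W$ be a patient's unobserved type, with an arbitrary distribution. Let $S(t\mid W)$ be that patient's survival function under control. It is jointly measurable, nonincreasing and right-continuous in $t$, and it may have jumps and a positive limit. For $0<\theta<1$, define $\B(\theta)$ as the set of continuous pairs $(S_0,S_1)$, with $S_\ell(0)=1$ and $\eta_0<1$, that can be written as
\begin{equation}\label{eq:model}
S_0(t)=E\{S(t\mid W)\},\qquad S_1(t)=E\{S(t\mid W)^\theta\}.
\end{equation}
Thus treatment multiplies each patient's cumulative hazard by $\theta$. If both potential failure times of a patient are generated from the same uniform variable, treatment never makes failure earlier.

The class also contains every population whose hazard ratios vary over patients and over time within $[\theta,1]$. Suppose that the locally integrable individual hazards satisfy
\begin{equation}\label{eq:bounded}
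\theta\lambda_0(t\mid W)\le\lambda_1(t\mid W)\le\lambda_0(t\mid W).
\end{equation}
Then $\lambda_0=\lambda'+\lambda''$ and $\lambda_1=\lambda'+\theta\lambda''$, where $\lambda'=(\lambda_1-\theta\lambda_0)/(1-\theta)$ and $\lambda''=(\lambda_0-\lambda_1)/(1-\theta)$ are nonnegative. Given $W$, draw a time $V$ with hazard $\lambda'$. Representation \eqref{eq:model} holds with type $(W,V)$ and survival function $I(t<V)\exp(-\int_0^t\lambda'')$. Delayed effects and nonresponders are therefore included.

Write $X=\lim_{t\to\infty}S(t\mid W)$ for the patient's probability of cure under control. Since $\eta_0=EX$ and $\eta_1=EX^\theta$, Jensen's inequality gives
\[
\eta_0\le\eta_1\le\eta_0^\theta,\qquad\text{and hence}\qquad \theta<r\le1 .
\]
Moreover, $x^\theta\ge x$ and $x^\theta-y^\theta\ge\theta(x-y)$ for $0\le y\le x\le1$, so that
\begin{equation}\label{eq:basic}
F_1\le F_0\qquad\text{and}\qquad dF_1\ge\theta\,dF_0\quad\text{on }[0,\infty).
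\end{equation}

\subsection{Universal Bounds}

\begin{theorem}\label{thm:universal}
For every pair in $\B(\theta)$ and every $t\in[0,\infty]$,
\begin{equation}\label{eq:universal}
-\frac{1-\sqrt\theta}{1+\sqrt\theta}\ \le\ -\frac{(1-r)(r-\theta)}{(1-\theta)\,r}\ \le\ \tau_a(t)\ \le\ \frac{1-\theta}{1+\theta}.
\end{equation}
Neither of the two outer constants can be improved, even for $t=\infty$ and a homogeneous population satisfying \eqref{eq:bounded}.
\end{theorem}

In terms of the susceptible win ratio $\{1+\tau_a(\infty)\}/\{1-\tau_a(\infty)\}$, the range is from $\sqrt\theta$ to $1/\theta$. On the logarithmic scale, selection cannot exaggerate the individual benefit, but it can produce an apparent harm up to half as large. The upper bound is in the spirit of the attenuation caused by omitted covariates in proportional hazards models \cite{Gail}, although here we also condition on not being cured. The lower constant has the form of Birkhoff's contraction coefficient \cite{Birkhoff}.

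The lower bound is approached by delayed separation, with cure rates tending to one. The mechanism is simple. If $S_0=S_1$ on $[0,t_0]$, then
\[
\tau_a(t_0)=-\frac{(\eta_1-\eta_0)F_0(t_0)}{p_0p_1},
\]
which is negative as soon as there are early failures and the cure rate improves. Theorem~\ref{thm:universal} also yields a Cornfield-type condition: a reversal $\tau_a(t)\le-d<0$ can be explained within $\B(\theta)$ only if $\theta\le\{(1-d)/(1+d)\}^2$.

\subsection{The Exact Range at Given Cure Rates}

Known cure rates can narrow the range considerably. For $0<x<1$, define
\[
\rho(x)=\theta x^{\theta-1},\qquad w(x)=(1-x)\rho(x)-(1-x^\theta),\qquad z(x)=\int_0^x\frac{|\rho'(u)|}{w(u)^2}\,du .
\]
The function $z$ increases from $0$ to $\infty$. Let $\chi$ be its inverse, extended by $\chi=0$ on $(-\infty,0]$.

\begin{theorem}\label{thm:range}
Consider the pairs in $\B(\theta)$ with given cure rates $\eta_0$ and $\eta_1$. If $\eta_1=\eta_0$ or $\eta_1=\eta_0^\theta$, then $\tau_a(t)\ge0$ for all $t$. If $\eta_0<\eta_1<\eta_0^\theta$, there exist $z_1<z_2$ such that
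\begin{equation}\label{eq:moments}
E\chi(Z)=\eta_0,\qquad E\chi(Z)^\theta=\eta_1,\qquad Z\sim\mathrm{Uniform}[z_1,z_2].
\end{equation}
For any such $z_1,z_2$, put $x_2=\chi(z_2)$, $x_*=(\eta_0/\eta_1)^{1/(1-\theta)}$ and
\begin{equation}\label{eq:ends}
\underline\tau=-\frac{x_2^\theta+\rho(x_2)(\eta_0-x_2)-\eta_1}{(z_2-z_1)\,w(x_2)\,p_0p_1},\qquad
\overline\tau=\frac{\kappa(1+\eta_0\eta_1-2\eta_1x_*)-(\eta_1-\eta_0)}{p_0p_1}.
\end{equation}
Then $\underline\tau<0<\overline\tau$, and $\underline\tau\le\tau_a(t)\le\overline\tau$ for all $t\in[0,\infty]$. Every value in $[\underline\tau,\overline\tau]$ is attained by $\tau_a(\infty)$.
\end{theorem}

The lower endpoint is attained when $X=\chi(Z)$ and patients face their risk one after another, starting with those least likely to be cured. The upper endpoint is attained when $X\in\{0,x_*\}$ and all patients who are still at risk share one hazard. The lower problem amounts to maximizing the area of the planar zonoid generated by $(1-X,1-X^\theta)$, a set of the kind used for Lorenz curves in \cite{KM}. Its solution was suggested by the isoperimetric theorem for Minkowski planes \cite{Busemann}, but our proof is direct.

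For $\theta=1/2$ both endpoints are elementary. With $\Delta=\eta_1-\eta_0$, $M=1-2\eta_1+\eta_0$ and $v=\eta_0-\eta_1^2$,
\begin{equation}\label{eq:half}
-p_0p_1\underline\tau=
\begin{cases}
M\sqrt{v/3}, & 3v\le\Delta^2,\\[2pt]
M\Delta-8\Delta^3/(9\eta_0), & 3v\ge\Delta^2,
\end{cases}
\qquad
p_0p_1\overline\tau=\frac{1+\eta_0\eta_1-2\eta_0^2/\eta_1}{3}-\Delta .
\end{equation}

Replacing $S(t\mid W)$ by $S(t\wedge t^*\mid W)$ preserves \eqref{eq:model}. Hence, for any milestone $t^*$ with $S_0(t^*)<1$, the bounds in both theorems hold for the milestone process of \cite{TWWW}, with $\eta_\ell=S_\ell(t^*)$. Used in this way, they do not require sufficient follow-up.

\section{Limits for Other Methods}\label{sec:any}

\subsection{Other Susceptible Estimands}

One might hope to replace $\tau_a$ by a summary of the susceptible curves that never points against a harmless treatment. The next result shows what this would cost.

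\begin{proposition}\label{prop:any}
Let $f_{a,0}$ and $f_{a,1}$ be probability densities on $(0,\infty)$ with $cf_{a,0}\le f_{a,1}\le Cf_{a,0}$ and $c/C>\theta$. Then they are the susceptible densities of some pair in $\B(\theta)$. Consequently, a functional of $(S_{a,0},S_{a,1})$ that changes sign when the groups are exchanged, and is nonnegative on $\B(\theta)$, vanishes at every such pair of densities.
\end{proposition}

\subsection{Sample Size Needed to Exclude Selection}

We now allow any use of the data, including the cure rates. Each of $n$ patients is assigned to an arm $J_i\in\{0,1\}$ by a fair coin, and $T_i\in(0,\infty]$ is observed without censoring, so that cure status is known. Fix $\eta_0<\eta_1<\eta_0^\theta$, and let $P_\epsilon$ be the law with these cure rates and
\begin{equation}\label{eq:alt}
S_{a,0}(t)=e^{-t},\qquad S_{a,1}(t)=S_{a,0}(t)^{1+\epsilon}.
\end{equation}
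This is the proportional hazards cure model behind Cox-TEL, and the exponential form only fixes a time scale. It arises when treatment cures a randomly chosen extra share of patients and shortens the life of every other susceptible patient.

Under $P_\epsilon$ we have $\tau_a(\infty)=-\epsilon/(2+\epsilon)$, which the Mann--Whitney test on the susceptible patients detects with order $\epsilon^{-2}$ observations. An analyst who regards individual hazard ratios as low as $\theta$ as plausible must do more before concluding harm, and reject $\B(\theta)$. Let $\Pi_n(\epsilon)$ be the supremum of the power at $P_\epsilon$ over all tests, possibly randomized, that have level $\alpha\in(0,1)$ on $\B(\theta)$. Write $\Phi$ for the standard normal distribution function.

\begin{theorem}\label{thm:power}
Suppose that $\eta_0<\eta_1<\eta_0^\theta$, and define
\begin{equation}\label{eq:neps}
n_\epsilon=\frac{e\,(1+\theta)}{\theta\,p_0}\ \frac1{\epsilon^{2}}\Bigl(\frac r\theta\Bigr)^{1/\epsilon}.
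\end{equation}
If $\epsilon\downarrow0$ and $n/n_\epsilon\to h\in[0,\infty)$, then
\[
\Pi_n(\epsilon)\longrightarrow\Phi\bigl\{\sqrt h+\Phi^{-1}(\alpha)\bigr\}.
\]
\end{theorem}

In particular, when $n=o(n_\epsilon)$, no test has limiting power above its level. The bound on power also holds under any fixed scheme of independent censoring, because censored data can be simulated from uncensored data. The theorem remains true if the null hypothesis is reduced to populations with bounded hazards in which every patient's hazard ratio is exactly $\theta$; see Section~\ref{sec:smooth}.

The reason for the exponential factor is that a harmless treatment can reproduce both failure-time densities of $P_\epsilon$ exactly, up to a time close to
\[
t_\epsilon=\epsilon^{-1}\log\{r(1+\epsilon)/\theta\}.
\]
Only an exponentially small share of patients fail later. For $h>0$, the envelope is attained by a conditional test based on
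\begin{equation}\label{eq:stat}
Y=\sum_{i=1}^nu_i\Bigl(\frac{\theta}{1+\theta}-J_i\Bigr),
\end{equation}
where $u_i=T_i-t_\epsilon$ if $t_\epsilon<T_i<\infty$ and $u_i=0$ otherwise. This test is tuned to $P_\epsilon$ and serves to show that \eqref{eq:neps} is exact. A rejection excludes $\B(\theta)$, but does not by itself establish harm.

\section{Data Analysis}\label{sec:data}

Tai, Wang and Wells \cite{TWW} estimate cure rates from digitized CheckMate 067 curves, with ipilimumab alone as the control. They use both the Kaplan--Meier (KM) plateaus and the extrapolation method of \cite{EBVK}. Table~\ref{tab} evaluates \eqref{eq:half} at their estimates. We treat these estimates as population values and have not reanalyzed the patient-level data, so the intervals are not confidence intervals.

\begin{table}[ht]
\centering
\caption{Exact range of $\tau_a(\infty)$ over $\B(1/2)$ at the cure rates reported in \cite{TWW}.}
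\label{tab}
\begin{tabular}{llcccc}
\toprule
Treatment & Cure rate estimate & $\eta_0$ & $\eta_1$ & $\underline\tau$ & $\overline\tau$\\
\midrule
Nivolumab $+$ ipilimumab & KM plateau & 0.272 & 0.516 & $-0.030$ & 0.115\\
Nivolumab $+$ ipilimumab & Extrapolated & 0.199 & 0.481 & \multicolumn{2}{c}{empty ($\eta_1>\eta_0^{1/2}$)}\\
Nivolumab alone & KM plateau & 0.272 & 0.452 & $-0.118$ & 0.214\\
Nivolumab alone & Extrapolated & 0.199 & 0.421 & $-0.066$ & 0.165\\
\bottomrule
\end{tabular}
\end{table}

At the KM cure rates for nivolumab alone, a treatment that halves every patient's hazard can produce a reversal of nearly $0.12$. For the combination it can produce only $0.03$, so a larger reversal would require either a stronger benefit for some patients or an increased hazard for some. The upper endpoint is informative as well. At the KM cure rates for the combination, halving every hazard cannot raise $\tau_a(t)$ above about $0.115$, although the nominal value is $\kappa=1/3$. A flat susceptible tau curve is thus compatible with a large benefit for everyone.

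For the scale of Theorem~\ref{thm:power}, take the third row of Table~\ref{tab} with $\theta=1/2$ and $\epsilon=0.05$, so that $\tau_a(\infty)\approx-0.024$. Without censoring, the Mann--Whitney statistic is shifted by one standard error at about $3{,}600$ patients. The asymptotic formula \eqref{eq:neps} puts the same shift for the best test of $\B(1/2)$ at about $16$ million patients.

\section{Concluding Remarks}

The susceptible tau process describes the uncured patients of each arm, and our results do not question the estimation theory in \cite{TWW}. They mark the limit of its interpretation as a treatment effect. Under bounded individual benefit, the benchmark for a reversal is $\underline\tau$ rather than zero, and it can be reported next to the estimated curve for several values of $\theta$. Proposition~\ref{prop:any} and Theorem~\ref{thm:power} show that the difficulty is not peculiar to Kendall's tau. Our ranges use only $\theta$ and the cure rates, and the full survival curves may exclude $\B(\theta)$ even when $\tau_a$ stays within them. We have not determined the power envelope under censoring, for which Theorem~\ref{thm:power} gives only an upper bound.

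\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large Supplementary Material}\end{center}

Section~\ref{sec:found} contains two lemmas, and Section~\ref{sec:proofs} proves the main results. Section~\ref{sec:half} derives \eqref{eq:half}. Section~\ref{sec:smooth} shows that the jumps used in our constructions are inessential.

\section{Technical Foundations}\label{sec:found}

For $x,y\in[0,1]$, put
\[
a(x)=1-x,\qquad b(x)=1-x^\theta,\qquad m(x)=\int_0^1\rho(1-s+sx)\,ds .
\]
Then $b=am$. The function $m$ is continuous, convex and strictly decreasing, with $m(0)=1$ and $m(1)=\theta$. Define
\[
D(x,y)=a(x)b(y)-b(x)a(y)=a(x)a(y)\{m(y)-m(x)\},
\]
which is nonnegative for $y\le x$. For a finite signed measure $\nu$ on $[0,1]$ and a bounded function $k$ on $(0,1)$, let
\[
Q(\nu)=\frac12\iint|D(x,y)|\,\nu(dx)\,\nu(dy),\qquad
\Gamma(k)=\frac12\int_0^1\!\!\int_0^1|\rho(u)-\rho(v)|\,k(u)k(v)\,du\,dv .
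\]

\subsection{Reduction to the Law of the Individual Cure Probability}

\begin{lemma}\label{lem:compare}
In \eqref{eq:model}, let $\nu$ be the law of $X$ and let $k(u)=\Pr(X<u)$. Then $\int_0^1k=p_0$, $\int_0^1\rho k=p_1$ and
\[
-Q(\nu)\le p_0p_1\tau_a(t)\le\Gamma(k),\qquad 0\le t\le\infty .
\]
For every law $\nu$ other than the point mass at one, each bound is attained at $t=\infty$ by a population with $X\sim\nu$ whose pair $(S_0,S_1)$ lies in $\B(\theta)$.
\end{lemma}

\begin{proof}
The two identities follow from Fubini's theorem. Put $T_W(u)=\inf\{s\ge0:S(s\mid W)\le u\}$. This function is nonincreasing in $u$, finite for $u>X$ and infinite for $u<X$. If $U$ is independent of $W$, then $T_W(U)$ has survival function $S_0$ when $U$ is uniform on $(0,1)$, and $S_1$ when $U$ has density $\rho$.

Let $(W',X')$ be an independent copy of $(W,X)$. On $\mathcal R=(X,1)\times(X',1)$, define
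\[
\sigma(u,v)=\sign\{T_{W'}(v)-T_W(u)\}\,I\{T_W(u)\wedge T_{W'}(v)\le t\}.
\]
The value of $\sigma$ is the sign of the difference after all times beyond $t$ have been replaced by $t+1$. Hence $\sigma$ is nondecreasing in $u$ and nonincreasing in $v$. Apply \eqref{eq:pair} once with $W$ in the control arm and once with $W'$ there. Averaging the two expressions gives
\[
p_0p_1\tau_a(t)=\tfrac12EK,\qquad K=\iint_{\mathcal R}\{\rho(v)-\rho(u)\}\,\sigma(u,v)\,du\,dv .
\]
The upper bound follows from $|\sigma|\le1$.

For the lower bound, $K$ is symmetric in $(W,W')$, so we may assume that $X\le X'$. The square $(X',1)^2$ contributes
\[
\iint_{X'<v<u<1}\{\rho(v)-\rho(u)\}\{\sigma(u,v)-\sigma(v,u)\}\,du\,dv\ \ge0,
\]
because $\rho$ decreases and $\sigma(u,v)\ge\sigma(v,v)\ge\sigma(v,u)$. On the remaining strip $X<u<X'<v<1$, we have $\rho(v)<\rho(u)$ and $\sigma\le1$. The strip therefore contributes at least
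\[
\int_X^{X'}\!\!\int_{X'}^1\{\rho(v)-\rho(u)\}\,dv\,du=D(X,X')=-|D(X,X')| .
\]
Thus $K\ge-|D(X,X')|$, as required.

Now let $t=\infty$. If $S(s\mid W)=\max(e^{-s},X)$, then $\sigma(u,v)=\sign(u-v)$, and the upper bound is attained. For the lower bound, let $W$ be uniform on $(0,1)$, let $X$ be the $W$-quantile of $\nu$, and set
\begin{equation}\label{eq:jump}
S(s\mid W)=1\quad(s<W),\qquad S(s\mid W)=X\quad(s\ge W).
\end{equation}
If $W<W'$, then $X\le X'$ and $\sigma\equiv1$, so that $K=D(X,X')=-|D(X,X')|$. The marginal survival functions are continuous in both examples.
\end{proof}

\subsection{Constructing a Harmless Treatment}

For $\theta<R\le1$, let $\gamma(R)=1/\{1-m^{-1}(R)\}$. This function is continuous and strictly decreasing. By convexity, $m(x)\le\theta+(1-\theta)(1-x)$, and hence
\begin{equation}\label{eq:gamma}
\gamma(R)\le\frac{1-\theta}{R-\theta}.
\end{equation}

\begin{lemma}\label{lem:build}
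Let $F_0$ and $F_1$ have densities $f_0$ and $f_1=Rf_0$ on $(0,\infty)$, where $\theta<R(t)\le1$. If $0<\int f_0\,\gamma(R)\le1$, then $(S_0,S_1)\in\B(\theta)$.
\end{lemma}

\begin{proof}
Give $W$ the density $f_0\gamma(R)$ on $(0,\infty)$, and place the remaining probability on a type that never fails. For finite $W$, put $X=m^{-1}\{R(W)\}$ and use \eqref{eq:jump}. With $x=m^{-1}(R)$, the failure density is $f_0\gamma(R)a(x)=f_0$ under control and $f_0\gamma(R)b(x)=Rf_0$ under treatment.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Theorem \ref{thm:universal}: Universal Bounds}

\emph{Lower bound.} By \eqref{eq:basic}, $H=(F_1-\theta F_0)/(1-\theta)$ is continuous and nondecreasing, with $H\le F_0$. Its limit is $H_\infty=p_0(r-\theta)/(1-\theta)\le p_0$. Write $\bar H=H_\infty-H$ and $\bar F_0=p_0-F_0$. Substituting $F_1=\theta F_0+(1-\theta)H$ and integrating by parts,
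\[
\frac{p_0p_1\tau_a(t)}{1-\theta}=\int_0^t\bar H\,dF_0-\int_0^t\bar F_0\,dH
=2\int_0^t\bar H\,dF_0-p_0H_\infty+\bar F_0(t)\bar H(t).
\]
Since $\bar H\ge(H_\infty-F_0)_+$, the right side is, with $y=F_0(t)\wedge H_\infty$, at least
\[
2H_\infty y-y^2-p_0H_\infty+(p_0-y)(H_\infty-y)=-y(p_0-H_\infty)\ge-H_\infty(p_0-H_\infty).
\]
As $p_0-H_\infty=p_0(1-r)/(1-\theta)$, this is the middle inequality in \eqref{eq:universal}. The first inequality follows from
\[
(1-r)(r-\theta)/r=1+\theta-r-\theta/r\le(1-\sqrt\theta)^2 .
\]

\emph{Upper bound.} With $k$ as in Lemma~\ref{lem:compare}, let
\[
I_1=\iint_{v<u}\rho(v)k(u)k(v)\,du\,dv,\qquad I_2=\iint_{v<u}\rho(u)k(u)k(v)\,du\,dv .
\]
Then $\Gamma(k)=I_1-I_2$ and $p_0p_1=I_1+I_2$. Since $\rho$ decreases and $k$ is nondecreasing, Chebyshev's integral inequality gives
\[
\int_0^u\rho k\le\frac1u\int_0^u\rho\int_0^uk=\frac{\rho(u)}\theta\int_0^uk .
\]
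Hence $\theta I_1\le I_2$, and $\tau_a(t)\le(I_1-I_2)/(I_1+I_2)\le\kappa$.

\emph{Sharpness.} The pair $S_0(t)=e^{-t}$, $S_1(t)=e^{-\theta t}$ attains $\kappa$. For the lower constant, let the control hazard be $\delta$ on $[0,1+\sqrt\theta]$ and zero afterwards. Let the hazard ratio be one up to time $\sqrt\theta$, and $\theta$ afterwards. As $\delta\to0$, each susceptible distribution converges in total variation to a mixture of the uniform laws on $[0,\sqrt\theta]$ and $[\sqrt\theta,1+\sqrt\theta]$. The weight of the first interval is $\sqrt\theta/(1+\sqrt\theta)$ under control and $1/(1+\sqrt\theta)$ under treatment. Comparisons within an interval have mean zero, so $\tau_a(\infty)$ tends to the difference of the weights, $-(1-\sqrt\theta)/(1+\sqrt\theta)$. \qed

\subsection{Theorem \ref{thm:range}: The Exact Range}

If $\eta_1=\eta_0$, then $X\in\{0,1\}$ almost surely. If $\eta_1=\eta_0^\theta$, then $X$ is constant. In both cases $Q(\nu)=0$, and Lemma~\ref{lem:compare} gives $\tau_a(t)\ge0$.

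Assume from now on that $\eta_0<\eta_1<\eta_0^\theta$. Call a probability law $\nu$ on $[0,1]$ \emph{feasible} if $\int a\,d\nu=p_0$ and $\int b\,d\nu=p_1$. By Lemma~\ref{lem:compare}, the task is to maximize $Q$ and $\Gamma$ over feasible laws.

\emph{Step 1: existence of $z_1$ and $z_2$.} We have $w=a\rho-b$, $w'=a\rho'<0$ and $w(1)=0$, so $w>0$ on $(0,1)$. The integrand defining $z$ has order $u^{-\theta}$ near zero and $(1-u)^{-4}$ near one. Thus $\chi$ is well defined, continuous and nondecreasing, with limits $0$ and $1$.

For $L>0$, the average of $\chi$ over $[z_2-L,z_2]$ increases continuously and strictly from $0$ to $1$ as $z_2$ runs over $[0,\infty)$. It equals $\eta_0$ at a unique $z_2(L)>0$, which depends continuously on $L$. Let $Z$ be uniform on that interval. As $L\to0$, uniform continuity of $\chi$ gives $E\chi(Z)^\theta\to\eta_0^\theta$. As $L\to\infty$, we have $\Pr\{\delta<\chi(Z)<1-\delta\}\le z(1-\delta)/L\to0$ for each $\delta\in(0,1/2)$, so that $E\chi(Z)^\theta\to\eta_0$. The intermediate value theorem yields \eqref{eq:moments}.

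\emph{Step 2: a first-order condition.} Take any solution of \eqref{eq:moments}. Let $\nu^*$ be the law of $\chi(Z)$, and put $L=z_2-z_1$ and $x_i=\chi(z_i)$, so that $0\le x_1<x_2<1$. The law $\nu^*$ is feasible. It has density $|\rho'|/(Lw^2)$ on $(x_1,x_2)$, together with an atom at $x_1=0$ if $z_1<0$. Put
\[
A(x)=\int_{[0,x]}a\,d\nu^*,\qquad B(x)=\int_{[0,x]}b\,d\nu^* .
\]
Direct differentiation gives $(1/w)'=a|\rho'|/w^2$ and $(\rho/w)'=b|\rho'|/w^2$. Therefore, for positive $x\in[x_1,x_2]$,
\[
A(x)=A_0+\frac1{Lw(x)},\qquad B(x)=B_0+\frac{\rho(x)}{Lw(x)},
\]
where $A_0=p_0-1/\{Lw(x_2)\}$ and $B_0=p_1-\rho(x_2)/\{Lw(x_2)\}$. Define
\[
g(x)=a(x)\{B(x)-B_0\}-b(x)\{A(x)-A_0\}.
\]
On $[x_1,x_2]$ we have $g=(a\rho-b)/(Lw)=1/L$; if $x_1=0$, the value there follows by right-continuity. Outside this interval, let $x_i$ be the endpoint nearest to $x$. Then $A(x)=A(x_i)$ and $B(x)=B(x_i)$, and the tangent inequality $x^\theta\le x_i^\theta+\rho(x_i)(x-x_i)$ gives
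\[
g(x)=\frac{a(x)\rho(x_i)-b(x)}{Lw(x_i)}\le\frac1L .
\]
Splitting the integral at $y=x$, we find
\begin{align*}
\Psi(x):=\int|D(x,y)|\,\nu^*(dy)&=2\{a(x)B(x)-b(x)A(x)\}-a(x)p_1+b(x)p_0\\
&=2g(x)+(2B_0-p_1)a(x)-(2A_0-p_0)b(x).
\end{align*}
Consequently, every feasible $\nu$ satisfies
\begin{equation}\label{eq:kkt}
\int\Psi\,d\nu\le\int\Psi\,d\nu^*=2\bigl(L^{-1}+B_0p_0-A_0p_1\bigr).
\end{equation}

\emph{Step 3: global optimality.} For feasible $\nu$, let $\mu$ be the image under $m$ of the signed measure $a\,d(\nu-\nu^*)$. It has total mass zero. Write $|s-s'|=\int\{I(s\le y)-I(s'\le y)\}^2dy$, as in the usual identity for the energy distance. This gives
\[
Q(\nu-\nu^*)=\frac12\iint|s-s'|\,\mu(ds)\,\mu(ds')=-\int\mu\{(-\infty,y]\}^2\,dy\le0 .
\]
Together with \eqref{eq:kkt},
\[
Q(\nu)=Q(\nu^*)+\int\Psi\,d(\nu-\nu^*)+Q(\nu-\nu^*)\le Q(\nu^*).
\]
Since $\int\Psi\,d\nu^*=2Q(\nu^*)$, the maximum is
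\begin{equation}\label{eq:value}
Q(\nu^*)=\frac1L\Bigl\{1-\frac{p_0\rho(x_2)-p_1}{w(x_2)}\Bigr\}
=\frac{x_2^\theta+\rho(x_2)(\eta_0-x_2)-\eta_1}{Lw(x_2)}=-p_0p_1\underline\tau .
\end{equation}
By the tangent inequality, the last numerator is at least $\eta_0^\theta-\eta_1>0$.

\emph{Step 4: the upper endpoint.} Put $c=\eta_0/x_*$. The assumptions give $0<x_*<1$, $0<c<1$ and $cx_*^\theta=\eta_1$. The law with mass $c$ at $x_*$ and $1-c$ at zero is therefore feasible, and it corresponds to $k^*(u)=1-cI(u\le x_*)$.

We compare it with any feasible law by the sign-change method of Karlin and Novikoff \cite{KN}. The difference $d=k-k^*$ satisfies $\int d=\int\rho d=0$. Since $k$ is nondecreasing and $k\le1$, there is $u_1\in[0,x_*]$ such that
\[
d\le0\ \text{ on }(0,u_1),\qquad d\ge0\ \text{ on }(u_1,x_*),\qquad d\le0\ \text{ on }(x_*,1).
\]
If $u_1=x_*$, then $\int d=0$ forces $d=0$ almost everywhere. If $u_1=0$, the same follows from $\int\{\rho-\rho(x_*)\}d=0$, whose integrand is nonnegative. Otherwise, fix a real $y$, and let $l$ be the affine function that agrees with $\phi(s)=|s-y|$ at $\rho(x_*)$ and $\rho(u_1)$. Convexity gives $\{\phi(\rho)-l(\rho)\}d\le0$ almost everywhere, while $\int l(\rho)d=0$. In all cases,
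\[
\int_0^1|\rho(u)-y|\,k(u)\,du\le\int_0^1|\rho(u)-y|\,k^*(u)\,du\qquad\text{for every }y .
\]
Applying this in each of the two variables yields $\Gamma(k)\le\Gamma(k^*)$.

The integral of $|\rho(u)-\rho(v)|$ equals $2\kappa x^{1+\theta}$ over $(0,x)^2$, and $x^\theta-x$ over $(0,x)\times(x,1)$. Hence
\[
0<\Gamma(k^*)=\kappa-c\bigl(2\kappa x_*^{1+\theta}+x_*^\theta-x_*\bigr)+c^2\kappa x_*^{1+\theta}=p_0p_1\overline\tau .
\]

\emph{Step 5: intermediate values.} Both endpoints are attained, by Lemma~\ref{lem:compare}. Mixtures of the two extremal populations lie in $\B(\theta)$ and have the same cure rates. By \eqref{eq:pair}, $\tau_a(\infty)$ is a polynomial in the mixing weight, so it takes every value in between. \qed

\subsection{Proposition \ref{prop:any}: Other Estimands}

Take $p_0=1/\gamma(c/C)$, $f_0=p_0f_{a,0}$ and $f_1=p_0f_{a,1}/C$. Then $R=f_1/f_0$ can be taken in $[c/C,1]$, and $\int f_0\gamma(R)\le1$. Lemma~\ref{lem:build} gives the first assertion. The hypothesis on the densities is unchanged when they are exchanged, with constants $1/C$ and $1/c$. Both the functional and its negative are therefore nonnegative at such a pair. \qed

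\subsection{Theorem \ref{thm:power}: The Power Envelope}

Under $P_\epsilon$, the failure densities are $f_0(t)=p_0e^{-t}$ and $f_1=Rf_0$, where
\[
R(t)=r(1+\epsilon)e^{-\epsilon t}=\theta e^{-\epsilon(t-t_\epsilon)} .
\]
We have $\theta<r<1$ and $\eta_0>0$. Put $q=\theta/(1+\theta)$ and $\omega=p_0e^{-t_\epsilon}$, which is exponentially small in $1/\epsilon$. Since $n_\epsilon\omega\epsilon^2q=e(1+\epsilon)^{-1/\epsilon}\to1$,
\begin{equation}\label{eq:scale}
n\omega\epsilon^2q\to h .
\end{equation}
Let $f=(f_0+f_1)/2$ be the pooled density, and let $\pi(t)=\Pr(J=1\mid T=t)=R(t)/\{1+R(t)\}$. For $u>-t_\epsilon$,
\begin{equation}\label{eq:tail}
f(t_\epsilon+u)=\tfrac12\,\omega e^{-u}(1+\theta e^{-\epsilon u}),\qquad
\operatorname{logit}\pi(t_\epsilon+u)=\log\theta-\epsilon u .
\end{equation}

\emph{Step 1: a nearby harmless treatment.} Define
\[
\tilde R=\max(R,\theta e^{\epsilon^2}),\qquad \tilde f_0=\frac{2f}{1+\tilde R},\qquad \tilde f_1=\tilde R\tilde f_0 .
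\]
For small $\epsilon$ we have $\theta<\tilde R\le r(1+\epsilon)<1$ and $\tilde f_1\le\tilde f_0\le f_0$. Let $\tilde P$ be the corresponding law, with cure rates $\tilde\eta_\ell=1-\int\tilde f_\ell$. We check the condition of Lemma~\ref{lem:build}.

For $t\le t_\epsilon/2$, we have $\tilde R(t)\ge\sqrt{r\theta}>\theta$. Also $\tilde R(t)\to r$ and $\tilde f_0(t)\to f_0(t)$ for each fixed $t$. By dominated convergence, this range contributes $p_0\gamma(r)+o(1)$ to $\int\tilde f_0\gamma(\tilde R)$. By \eqref{eq:gamma}, the range $t>t_\epsilon/2$ contributes $O(\epsilon^{-2}e^{-t_\epsilon/2})=o(1)$. Finally, $\eta_1<\eta_0^\theta$ means that $r>m(\eta_0)$, so $\gamma(r)<\gamma\{m(\eta_0)\}=1/p_0$. The integral is therefore less than one for small $\epsilon$, and $\tilde P$ belongs to the null hypothesis.

\emph{Step 2: the upper bound on power.} The pooled law of $T$ is the same under $P_\epsilon$ and $\tilde P$. Put $\tilde\pi=\tilde R/(1+\tilde R)$ and $\xi=dP_\epsilon/d\tilde P-1$, so that $\tilde E\xi=0$. For finite $T$,
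\[
\xi=\frac{\{\pi(T)-\tilde\pi(T)\}\{J-\tilde\pi(T)\}}{\tilde\pi(T)\{1-\tilde\pi(T)\}} .
\]
This vanishes unless $T=t_\epsilon+u$ with $u>-\epsilon$. On that range $\tilde\pi$ is a constant tending to $q$. By \eqref{eq:tail},
\[
0\le\tilde\pi-\pi\le\epsilon(u+\epsilon)/4,\qquad\text{and}\qquad(\tilde\pi-\pi)/\epsilon\to q(1-q)u\quad\text{for }u>0 .
\]
Dominated convergence and $(1-q)(1+\theta)=1$ now give
\[
\tilde E\{\xi^2I(T<\infty)\}\sim\omega\epsilon^2q(1-q)\,\frac{1+\theta}2\int_0^\infty u^2e^{-u}\,du=\omega\epsilon^2q,
\]
and likewise $\tilde E\{|\xi|^3I(T<\infty)\}=O(\omega\epsilon^3)$. Moreover, $|\tilde\eta_\ell-\eta_\ell|=2\int(\tilde\pi-\pi)f=O(\omega\epsilon)$. On $\{T=\infty\}$ we thus have $\xi=\eta_J/\tilde\eta_J-1=O(\omega\epsilon)$. By \eqref{eq:scale},
\[
n\tilde E\xi^2\to h,\qquad n\tilde E|\xi|^3\to0 .
\]

If $h=0$, the chi-squared divergence $(1+\tilde E\xi^2)^n-1$ between the two product laws tends to zero, and so $\limsup\Pi_n(\epsilon)\le\alpha$. The test that rejects with probability $\alpha$ regardless of the data completes this case.

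If $h>0$, then under $\tilde P$ we have $\max_i|\xi_i|\to0$ and $\sum\xi_i^2\to h$ in probability, and $\sum\xi_i\Rightarrow N(0,h)$ by Lyapunov's theorem. The log likelihood ratio $\sum\log(1+\xi_i)$ therefore converges in law to $N(-h/2,h)$. By Le Cam's third lemma \cite[Chapter 6]{vdV}, its limit under $P_\epsilon$ is $N(h/2,h)$. The Neyman--Pearson lemma gives
\[
\limsup\Pi_n(\epsilon)\le\Phi\{\sqrt h+\Phi^{-1}(\alpha)\}.
\]

\emph{Step 3: attainment for $h>0$.} Define $Y^*$ as in \eqref{eq:stat}, with the $J_i$ replaced by independent Bernoulli$(q)$ variables that are independent of the data. Reject when $Y$ exceeds the conditional $(1-\alpha)$-quantile of $Y^*$ given $T_1,\dots,T_n$.

Under any pair in $\B(\theta)$, \eqref{eq:basic} implies that $\Pr(J=1\mid T)\ge q$ almost surely on $\{T<\infty\}$. Given the failure times, the $J_i$ are independent and the $u_i$ are nonnegative constants. Hence $Y$ is conditionally stochastically smaller than $Y^*$, and the test has level $\alpha$ for every $n$.

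Under $P_\epsilon$, \eqref{eq:scale} gives $n\omega\to\infty$, and \eqref{eq:tail} gives $Eu_1^j\sim\omega(1+\theta)j!/2$ for each integer $j\ge1$. By Chebyshev's inequality, $\sum_iu_i^j/(n\omega)\to(1+\theta)j!/2$ in probability. The conditional variance of $Y^*$ is therefore $n\omega q\{1+o_P(1)\}$, and the conditional Lyapunov ratio tends to zero in probability. The critical value divided by $\sqrt{n\omega q}$ thus converges in probability to $-\Phi^{-1}(\alpha)$. By \eqref{eq:tail} and dominated convergence,
\[
EY\sim n\omega\epsilon\,q(1-q)\,\frac{1+\theta}2\int_0^\infty u^2e^{-u}\,du=n\omega\epsilon q,\qquad\operatorname{Var}Y\sim n\omega q .
\]
The third absolute moments of the summands of $Y$ add up to $O(n\omega)$. Lyapunov's theorem and \eqref{eq:scale} give $Y/\sqrt{n\omega q}\Rightarrow N(\sqrt h,1)$, so the power tends to $\Phi\{\sqrt h+\Phi^{-1}(\alpha)\}$. \qed

\section{The Closed Form for $\theta=1/2$}\label{sec:half}

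Put $s=1/(1-\sqrt x)$. Then $b=1/s$, $a=2b-b^2$, $1/w=2s(s-1)$, $\rho/w=s^2$ and $z=\frac23(s^3-1)$. Feasibility means that $Eb(X)=p_1$ and $Eb(X)^2=M=p_1^2+v$. Writing $s_i$ for the value of $s$ at $x_i$, formula \eqref{eq:value} becomes
\[
Q(\nu^*)=(1-2p_1s_2+Ms_2^2)/L .
\]

If $3v\le\Delta^2$, take $s_1=(p_1-\sqrt{3v})/M\ge1$ and $s_2=(p_1+\sqrt{3v})/M$. Then $L=\frac23(s_2^3-s_1^3)=2(s_2-s_1)/M$. Since $dz=2s^2ds$, the two moments are $(s_2^2-s_1^2)/L=p_1$ and $2(s_2-s_1)/L=M$, as required. Substitution gives $Q(\nu^*)=M\sqrt{v/3}$.

If $3v\ge\Delta^2$, put $y=3\eta_0/(2\Delta)$, and take $s_2=1+y$ and $L=y^2/\Delta$. We have $\int_0^{z_2}\chi=\frac23y^3=L\eta_0$ and $\int_0^{z_2}\sqrt\chi=y^2+\frac23y^3=L\eta_1$. Also $z_1=z_2-L=2y-LM$, which is nonpositive because $3\eta_0M=3v+3\Delta^2\ge4\Delta^2$. Thus \eqref{eq:moments} holds, and
\[
Q(\nu^*)=(My^2-2\eta_0)/L=M\Delta-8\Delta^3/(9\eta_0).
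\]
The expression for $\overline\tau$ in \eqref{eq:half} is \eqref{eq:ends} with $\kappa=1/3$ and $x_*=(\eta_0/\eta_1)^2$.

\section{Populations with Bounded Hazards}\label{sec:smooth}

The population attaining $\overline\tau$ already has bounded hazards. In a population of the form \eqref{eq:jump}, replace the jump by the constant control hazard $\delta^{-1}\log\{1/\max(X,\delta)\}$ on $[W,W+\delta]$, where $0<\delta<1$. Let treatment multiply this hazard by $\theta$. As $\delta\to0$, the times $T_W(U)$ converge almost surely in each arm, and their cure status is eventually constant. Finite ties between independent patients have probability zero in the limit. By \eqref{eq:pair}, the cure rates and $\tau_a(\infty)$ converge. Thus $\underline\tau$ is approached by populations with bounded hazards and an individual hazard ratio of exactly $\theta$, whose cure rates tend to $\eta_0$ and $\eta_1$.

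For the law $\tilde P$ in the proof of Theorem~\ref{thm:power}, the type density $j=\tilde f_0\gamma(\tilde R)$ and the function $\Lambda=-\log m^{-1}(\tilde R)$ are bounded and continuous on $(0,\infty)$. For small $\delta$, the modification leaves the cure rates unchanged. With $\theta_0=1$ and $\theta_1=\theta$, it gives the failure densities
\[
\int_0^1j(t-\delta s)\,\theta_\ell\Lambda(t-\delta s)\,e^{-s\theta_\ell\Lambda(t-\delta s)}\,ds\ \longrightarrow\ j(t)\{1-e^{-\theta_\ell\Lambda(t)}\}=\tilde f_\ell(t),
\]
where the integrand is zero if $t\le\delta s$. By Scheff\'e's lemma, the modified laws converge to $\tilde P$ in total variation. For each fixed $n$, a test with level $\alpha$ at all of them has level $\alpha$ at $\tilde P$. Theorem~\ref{thm:power} therefore also holds for the reduced null hypothesis described after its statement.

\end{document}
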